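# Limits of Worst-Case Learning in Resource-Sharing Games with Quantized Congestion Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wijewardena and Neely showed that, in an online resource-sharing game with $m$ players and equal reward splitting, a player can learn to secure its maximin value. Their player observes the reward and the number of users of each resource it selects. We determine how far this feedback can be weakened. Our player sees only its own share and the output of a fixed, known, deterministic quantizer applied to the number of users. Rewards are i.i.d., nonnegative and square integrable. Performance is the time average of the worst-case expected reward of the mixed strategies played. Let $\gamma$ be the largest ratio between two counts that the quantizer confuses. In the worst case over the numbers of resources available and selected, the smallest achievable loss factor lies between $\Lambda(\gamma)$ and $\Lambda(\gamma)+5$, for an explicit function $\Lambda(\gamma)=\sqrt\gamma/4+O(1)$. Without counts, the factor is therefore $\sqrt m/4+O(1)$. With the best $q$-level quantizer, it is $(1+o(1))\Lambda(m^{1/q})$ as $m\to\infty$, uniformly in $q$. Consequently, $\log_2\log m+O(1)$ bits per observation are necessary and sufficient to keep any fixed fraction in $(0,1)$ of the maximin value.

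## I. Introduction

We study the game of Wijewardena and Neely [1], which has $m\ge2$ players and $n\ge2$ resources. In every slot $t=1,2,\dots$, each player picks $r$ of the resources, where $1\le r\le n$. Resource $k$ produces a reward $W_k(t)\ge0$, which is split evenly among the $S_k(t)$ players who picked it. We call $S_k(t)$ the *load*. The vectors $W(t)$ are i.i.d. with unknown mean $E$, and $\sigma^2=\mathbb E\|W(t)\|^2$ is finite.

Let $\mathcal A_1(t)$ be the set picked by player 1. We call the other $d=m-1$ players the *opponents*, and write $X_k(t)$ for the number of opponents on resource $k$. The possible values of $X(t)$ are exactly the elements of

$$\mathcal J=\Big\{x\in\{0,\dots,d\}^n:\ \sum_k x_k=dr\Big\}.$$

In [1], player 1 is told both $W_k(t)$ and $S_k(t)$ for each $k\in\mathcal A_1(t)$. This is more than its own payoff reveals. A user of a shared channel measures its throughput, but may know little about how many others are on the channel. We ask how much of this extra information is needed.

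A *sensor* is a function $Q$ from $[1:m]$ to a set of symbols. After slot $t$, player 1 observes

$$\big(W_k(t)/S_k(t),\ Q(S_k(t))\big),\qquad k\in\mathcal A_1(t).$$

An injective sensor gives the feedback of [1]. A constant sensor leaves only the share, and $Q(s)=\mathbb 1_{[s>1]}$ is the collision bit.

Player 1 knows $n,m,r$ and $Q$. The opponents may cooperate, and may know the reward distribution, the policy of player 1 and the entire past. Given the past, $\mathcal A_1(t)$, $X(t)$ and $W(t)$ are independent.

### A. Worst-Case Time-Average Expected Reward

A policy maps the past actions and feedback of player 1 to a distribution for $\mathcal A_1(t)$. Let $p_k(t)$ be the resulting probability of picking $k$. The vector $p(t)$ lies in $\Delta_{n,r}=\{p\in[0,1]^n:\sum_kp_k=r\}$. Conversely, Madow's sampling [2] turns any vector in $[0,1]^n$ with integer sum into a random set of that size with the given marginals. Define

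$$f_E(p,x)=\sum_k\frac{E_kp_k}{1+x_k},\qquad f_E^{\rm worst}(p)=\min_{x\in\mathcal J}f_E(p,x),\qquad f^*(E)=\max_{p\in\Delta_{n,r}}f_E^{\rm worst}(p).$$

We use the criterion of [1]:

$$R^{\rm worst}(T)=\frac1T\sum_{t=1}^T\mathbb E\{f_E^{\rm worst}(p(t))\},\qquad R^{\rm worst}=\liminf_{T\to\infty}R^{\rm worst}(T).$$

Thus $R^{\rm worst}(T)$ is the expected reward assured to player 1 if the opponents attack in a uniformly random slot, or if its strategy is frozen at that slot for later use. With a coarse sensor, the opponents' actual play affects what player 1 learns, and hence affects $R^{\rm worst}$.

### B. The Price of a Sensor

Let $P(n,m,r,Q)$ be the infimum of all $\rho\ge1$ for which some policy achieves $R^{\rm worst}\ge f^*(E)/\rho$ for every reward distribution and every behavior of the opponents. The *price* of $Q$ is

$$P(m,Q)=\sup_{n,r}P(n,m,r,Q).$$

Let $L(s)$ be the smallest load with the same symbol as $s$, and define

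$$\gamma=\max_{1\le s\le m}\frac{s}{L(s)},\qquad \beta=\max_{2\le s\le m}\frac{s-L(s)}{(s-1)L(s)}. \tag{1}$$

The number $\gamma$ is the largest ratio between two loads that $Q$ confuses. We always have $\beta\le1$. If each of the loads $1,\dots,l$ has a symbol of its own, then $\beta\le1/l$. With $g=\sqrt\gamma$, define

$$\Lambda(\gamma)=\begin{cases}\dfrac{2g}{g+1}&\text{if }1\le g\le2,\\[2ex] \dfrac{(g+2)^2}{4(g+1)}&\text{if }g\ge2.\end{cases} \tag{2}$$

This function is continuous and strictly increasing, with $\Lambda(1)=1$. The ratio $\Lambda(\gamma)/\sqrt\gamma$ is decreasing, and $\sqrt\gamma/4\le\Lambda(\gamma)\le\sqrt\gamma/4+1$.

### C. Related Work

For sub-Gaussian rewards and exact loads, the algorithm of [1] gives $R^{\rm worst}(T)\ge f^*(E)-O(\log T/\sqrt T)$. That paper does not consider coarser feedback. Xu et al. [3] study selfish players who share rewards evenly in expectation, and also let each player observe the undivided reward. We know of no earlier bounds on the price defined above.

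The value of collision information is well studied for cooperating players who receive nothing when they collide [4], [5]. There, sublinear regret is possible even without the collision bit. The closest precursor of our lower bound is due to Boursier and Perchet [6, Theorem 3]. They show that, in the zero-reward collision model without sensing, no strategy profile has both sublinear regret and sublinear gains from deviation. Their deviator hides a good arm by occupying it. We use the same device. With even splitting, a resource can only be disguised by a bounded factor, and the question becomes quantitative.

Work on matrix games with bandit feedback compares observed and unobserved opponent actions [7]–[9], but measures the reward collected against the opponent's actual play. For that criterion, with bounded rewards and $r=1$, an adversarial bandit algorithm [10] reaches $f^*(E)$ without any sensor. Theorem 3 shows that policies with this property can do very badly on $R^{\rm worst}$.

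Optimizing against every environment consistent with the observed signals is a standard idea in partial monitoring [11]. Our estimator is the importance-weighted one of [10]. Lemma 3 is a variant of Kantorovich's inequality [12], and borrows the chord bound from its usual proof.

### D. Contributions

Our main result (Theorems 1 and 2) is that, for every $m\ge2$ and every sensor $Q$,

$$\Lambda(\gamma)\ \le\ P(m,Q)\ \le\ \Lambda(\gamma)+5\sqrt\beta. \tag{3}$$

It has three consequences.

- The guarantee $R^{\rm worst}\ge f^*(E)$ of [1], taken over all $n$ and $r$, fails for every sensor that is not injective.
- The price is $\sqrt m/4+O(1)$ without counts, and $\sqrt{m/2}/4+O(1)$ with the collision bit. Without counts, the lower bound $\sqrt m/4$ already holds for $r=1$ (Theorem 3).
- The best sensor with $q$ symbols has price $(1+o(1))\Lambda(m^{1/q})$ as $m\to\infty$, uniformly in $q$ (Theorem 4). This determines, with its leading constant, the number of symbols needed to keep a given fraction of the maximin value.

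The upper bound in (3) holds for all $n$ and $r$, while the lower bound chooses them. The results concern information, and we make no claim about the running time of our algorithm. They also require the sensor to be fixed and deterministic: Section IV-C shows that one random bit avoids the loss.

### E. Notation

We write $[1:n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. The entrywise product of two vectors is $a\circ\xi$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

## II. Lower Bound

We first allow the opponents to use fractional loads. Let $\phi:[0,\infty)\to(0,1]$ be the piecewise linear function with $\phi(j)=1/(1+j)$ at the integers, and let

$$\mathcal Z=\Big\{z\in[0,d]^n:\ \sum_kz_k\le dr\Big\}.$$

**Lemma 1.**

(a) The function $\phi$ is convex and decreasing. It satisfies $\phi(z)\ge1/(1+z)$, $z\phi(z)\le1$, and $\phi(\lambda z)\le\phi(z)/\lambda$ for $0<\lambda\le1$.

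(b) For all $z\in\mathcal Z$ and $p\in\Delta_{n,r}$, we have $f_E^{\rm worst}(p)\le\sum_kE_kp_k\phi(z_k)$.

*Proof.* (a) The first three properties hold because $\phi$ interpolates a convex decreasing function. On $[j,j+1]$ we have

$$\phi(z)=\frac{2j+2-z}{(j+1)(j+2)}.$$

Hence $z\phi(z)$ is nondecreasing, with limit 1. This gives the other two properties.

(b) Increase $z$ within $[0,d]^n$ until its sum is $dr$. This does not increase the right side. The fractional parts of the entries now have an integer sum. Apply Madow's sampling to them, round the selected entries up, and round the others down. The result is a random $x\in\mathcal J$ with $\mathbb E\{1/(1+x_k)\}=\phi(z_k)$. ∎

**Theorem 1.** For every $m\ge2$ and every sensor $Q$, we have $P(m,Q)\ge\Lambda(\gamma)$. This holds even if the rewards are deterministic and the opponents repeat the same choice in every slot.

*Proof.* We may assume $\gamma>1$. Choose loads $s_0,s_1$ with $Q(s_0)=Q(s_1)$ and $s_1=\gamma s_0$. Let $h=\min\{1,(g+2)/g^2\}$, so that $h\ge1/\gamma$. For positive integers $N_0,N_1,N_2$, set

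$$N=N_0+N_1,\qquad r=\lceil N_1+hN_0\rceil,\qquad \alpha=\frac{mN}{\gamma N_1+N_0/h}.$$

We take $N_2\ge dr$. There are $N$ *uncertain* resources, $N_2$ *safe* resources with reward 1, and $r$ *dummy* resources with reward 0. Each set $\mathcal K$ of $N_1$ uncertain resources defines an instance. In it, the resources of $\mathcal K$ have reward $\gamma\alpha$ and the other uncertain resources have reward $\alpha$.

*Step 1: The instances give identical feedback.* In every slot, place $s_1-1$ opponents on each resource of $\mathcal K$, and $s_0-1$ on each other uncertain resource. Since $s_1-1\le d$ and $s_0-1\le m/\gamma-1\le hd$, this uses at most $dr$ choices. Place the remaining choices on the dummy resources, in a way that does not depend on $\mathcal K$.

Every uncertain resource now shows the share $\alpha/s_0$ and the symbol $Q(s_0)$. Hence, under any policy, the distribution of $p(t)$ does not depend on $\mathcal K$.

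*Step 2: Some instance has $R^{\rm worst}\le r$.* Let $z_k=d$ on $\mathcal K$, $z_k=hd$ on the other uncertain resources, and $z_k=0$ elsewhere. Then $z\in\mathcal Z$, $\phi(d)=1/m$, and $\phi(hd)\le1/(hm)$ by Lemma 1(a). For an uncertain resource $k$, the average of $E_k\phi(z_k)$ over $\mathcal K$ is at most

$$\frac{\alpha}{N}\Big(\frac{\gamma N_1}{m}+\frac{N_0}{hm}\Big)=1.$$

For every other resource it is also at most 1. By Lemma 1(b) and Step 1, the average of $R^{\rm worst}(T)$ over $\mathcal K$ is at most $r$ for every $T$. An average of lower limits is at most the lower limit of the average, so some instance has $R^{\rm worst}\le r$.

*Step 3: The maximin value is larger.* A player who knows $\mathcal K$ can pick all of $\mathcal K$, together with $r-N_1$ safe resources chosen uniformly at random. At most $dr$ safe resources can be occupied by opponents. Therefore

$$f^*(E)\ge\frac{N_1\gamma\alpha}{m}+(r-N_1)\Big(1-\frac{dr}{N_2}\Big).$$

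Letting $N_2\to\infty$ gives $P(m,Q)\ge1+\frac{N_1}{r}\big(\frac{\gamma\alpha}{m}-1\big)$. Now let $N_1\to\infty$ with $N_0/N_1\to g$. Then $N_1/r\to1/(1+gh)$ and $\gamma\alpha/m\to gh(1+g)/(1+gh)$. Hence

$$P(m,Q)\ge1+\frac{g^2h-1}{(1+gh)^2}.$$

Substituting $h=1$ for $g\le2$, and $h=(g+2)/g^2$ for $g\ge2$, gives (2). ∎

## III. Bandit Algorithm

If player 1 multiplies each observed share by $L(S_k(t))$, it underestimates the reward by a factor between 1 and $\gamma$. This alone suggests a price of $\gamma$. However, the opponents cannot crowd every resource at once. We will show that the vector of distortion factors always lies in

$$\mathcal D=\{\xi\in[1,\gamma]^n:\ \xi-\mathbf 1\in\beta\mathcal Z\}.$$

The main task is to find one strategy that is good for every $\xi\in\mathcal D$. We prepare for this with two lemmas.

Define $G(y)=0$ for $0\le y\le1$, and $G(y)=\phi^{-1}(1/y)$ for $y\ge1$. This is the fractional number of opponents needed to reduce a reward $y$ to a share of at most 1. For $y\in[j,j+1]$ and $j\ge1$, we have $G(y)=2j-j(j+1)/y$. Thus $G$ is nondecreasing and 2-Lipschitz. Lemma 1(a) also gives $G(y)\le y$.

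The first lemma bounds the maximin value in terms of the opponents needed to hold each resource $k$ to a target share $v_k$.

**Lemma 2.** Let $V>0$, let $v_k\ge V$ for all $k$, and put $\zeta_k=G(E_k/v_k)$. Then

$$f^*(E)\le rV+\sum_k(v_k-V)+\frac1d\sum_kv_k(\zeta_k-d)^++\frac Vd\Big(\sum_k\min\{\zeta_k,d\}-dr\Big)^+.$$

*Proof.* Put $y_k=\min\{\zeta_k,d\}$ and $w_k=v_k\max\{1,\zeta_k/d\}$. The desired inequality reads

$$f^*(E)\le\sum_k(w_k-V)+\frac Vd\max\Big\{dr,\sum_ky_k\Big\}.$$

Since $E_k\phi(\zeta_k)\le v_k$, Lemma 1(a) gives $E_k\phi(y_k)\le w_k$. By Lemma 1(b), for every $z\in\mathcal Z$ and every $V'$,

$$f^*(E)\le rV'+\sum_k\big(E_k\phi(z_k)-V'\big)^+. \tag{4}$$

**Case 1:** $\sum_ky_k\le dr$. Apply (4) with $z=y$ and $V'=V$.

**Case 2:** $\sum_ky_k>dr$. By continuity, there is $V'>V$ such that the numbers $z_k=y_k\min\{1,w_k/V'\}$ sum to $dr$. Lemma 1(a) gives $E_k\phi(z_k)\le\max\{w_k,V'\}$. Substituting this and $r=\sum_kz_k/d$ into (4), we obtain

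$$f^*(E)\le\sum_k\Big[\frac{y_k}{d}\min\{w_k,V'\}+(w_k-V')^+\Big]\le\sum_k\Big[\frac{y_k}{d}V+w_k-V\Big].$$

The last step uses $y_k\le d$ and $\min\{w_k,V'\}\ge V$. ∎

The second lemma concerns a single resource, and is where $\Lambda$ enters the upper bound. Put

$$\kappa=\Lambda(\gamma)-1,\qquad\theta=\min\{1,g-1\}.$$

For an event of probability $\pi$, let $\omega=\min\{\theta,\kappa/\pi\}$, with $\omega=\theta$ if $\pi=0$.

**Lemma 3.** Let $\gamma>1$ and $\alpha>0$. On a finite probability space, let $Y\in[\alpha,\gamma\alpha]$ and $S\in[1,m]$ be random variables with $\mathbb E\{Y/S\}\le1$, and write $\bar S=\mathbb E\{S\}$. For every event $I$ of probability $\pi$,

$$\mathbb E\{\mathbb 1_IY+\mathbb 1_{I^c}(Y-m)^+\}\le(\pi+\kappa)\bar S+\omega\,\mathbb E\{\mathbb 1_I(S-\bar S)\}.$$

*Proof.* See Appendix A. ∎

We can now find the required strategy. For the rest of this section, let $\rho=\Lambda(\gamma)+5\sqrt\beta$.

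**Lemma 4.** For every $a\in\mathbb R_+^n$, there is $p\in\Delta_{n,r}$ such that

$$f^{\rm worst}_{a\circ\xi}(p)\ge f^*(a\circ\xi)/\rho\qquad\text{for all }\xi\in\mathcal D. \tag{5}$$

*Proof.* If $\gamma=1$, take a maximin strategy for $a$. Assume $\gamma>1$. By continuity and compactness of $\Delta_{n,r}$, we may assume that all entries of $a$ are positive.

Condition (5) is a family of linear constraints on $p$, indexed by $(\xi,x)\in\mathcal D\times\mathcal J$. By compactness, it is enough to satisfy each finite subfamily. By the minimax theorem, it is then enough to prove that every finitely supported distribution of $(\xi,x)$ satisfies

$$\mathbb E\{f^*(a\circ\xi)\}\le\rho M,\qquad\text{where }M=\max_{p\in\Delta_{n,r}}\sum_kp_kb_k,\quad b_k=a_k\,\mathbb E\Big\{\frac{\xi_k}{1+x_k}\Big\}. \tag{6}$$

Let $V>0$ be the $r$-th largest of the $b_k$, and put $v_k=\max\{b_k,V\}$. Then $M=rV+\sum_k(v_k-V)$, so $\sum_kv_kz_k\le dM$ for every $z\in\mathcal Z$. Write $\bar x_k=\mathbb E\{x_k\}$ and $\delta_k=\mathbb E\{\xi_k\}-1$. Since $\bar x\in\mathcal Z$ and $\delta\in\beta\mathcal Z$,

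$$\sum_kv_k\bar x_k\le dM,\qquad\sum_kv_k\delta_k\le\beta dM. \tag{7}$$

Let $\zeta_k=G(a_k\xi_k/v_k)$. For an event $I$, define

$$U_k(I)=\mathbb E\{\mathbb 1_I\zeta_k+\mathbb 1_{I^c}(\zeta_k-d)^+\}.$$

**Claim.** For every event $I$ of probability $\pi$,

$$U_k(I)\le(\pi+\kappa)\bar x_k+\omega\,\mathbb E\{\mathbb 1_I(x_k-\bar x_k)\}+e_k, \tag{8}$$

where $e_k=\min\big\{1+\kappa,\ 2(1+\bar x_k)\delta_k-(\kappa-1)^+\bar x_k\big\}$.

*Proof of the claim.* Put $\alpha=a_k/v_k$, $Y=\alpha\xi_k$ and $S=1+x_k$. Then $\mathbb E\{Y/S\}=b_k/v_k\le1$. We have $\zeta_k\le Y$ and $(\zeta_k-d)^+\le(Y-m)^++1$. Lemma 3 therefore gives

$$U_k(I)\le(\pi+\kappa)(1+\bar x_k)+\omega\,\mathbb E\{\mathbb 1_I(x_k-\bar x_k)\}+1-\pi.$$

This is (8) with the first term of the minimum.

For the second term, Jensen's inequality gives $\alpha\phi(\bar x_k)\le\alpha\,\mathbb E\{1/S\}\le1$. Hence $G(\alpha)\le\bar x_k\le d$ and $\alpha\le1+\bar x_k$. Since $G$ is 2-Lipschitz,

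$$\zeta_k\le\bar x_k+2(1+\bar x_k)(\xi_k-1),$$

and so $U_k(I)\le\pi\bar x_k+2(1+\bar x_k)\delta_k$. Finally, $x_k\ge0$ and $\omega\pi\le\min\{\kappa,1\}$ imply

$$\kappa\bar x_k+\omega\,\mathbb E\{\mathbb 1_I(x_k-\bar x_k)\}\ge(\kappa-1)^+\bar x_k.$$

This proves the claim.

Now let $I$ be the event $\sum_k\min\{\zeta_k,d\}>dr$. We have

$$\begin{aligned}
d\big(\mathbb E\{f^*(a\circ\xi)\}-M\big)&\le_{(a)}\sum_k(v_k-V)U_k(\varnothing)+V\Big(\sum_kU_k(I)-\pi dr\Big)\\
&\le_{(b)}\kappa\sum_kv_k\bar x_k+\sum_kv_ke_k\\
&\le_{(c)}\kappa dM+\sum_kv_ke_k.
\end{aligned}$$

Here (a) is the expectation of Lemma 2. Step (b) applies (8) to both $\varnothing$ and $I$, and uses $\sum_kx_k=\sum_k\bar x_k=dr$. Step (c) uses (7). To obtain (6), it remains to show that $\sum_kv_ke_k\le5\sqrt\beta\,dM$.

**Case 1:** $\kappa\le3$. Then

$$e_k\le2\delta_k+\min\{4,2\bar x_k\delta_k\}\le2\delta_k+\sqrt{8\bar x_k\delta_k}.$$

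By (7) and the Cauchy–Schwarz inequality, $\sum_kv_ke_k\le(2\beta+\sqrt{8\beta})dM$.

**Case 2:** $\kappa>3$. If $2\delta_k\le\kappa-1$, then $e_k\le2\delta_k$. Otherwise, $e_k\le1+\kappa\le2(\kappa-1)\le4\delta_k$. By (7), $\sum_kv_ke_k\le4\beta dM$.

Since $\beta\le1$, both cases give the required bound. ∎

The set of vectors satisfying (5) is compact and convex, and has a closed graph as $a$ varies. Let $\hat p(a)$ be its element of least norm, which is a measurable function of $a$.

**Algorithm 1** (exploration rate $\epsilon\in(0,1)$). Set $p(1)=\frac rn\mathbf 1$. In each slot $t$:

1. Draw $\mathcal A_1(t)$ with marginals $p(t)$ by Madow's sampling, and receive the feedback.
2. For each $k$, compute
$$\hat a_k(t)=\frac1t\sum_{\tau=1}^t\frac{\mathbb 1_{[k\in\mathcal A_1(\tau)]}}{p_k(\tau)}\cdot\frac{W_k(\tau)}{S_k(\tau)}\,L(S_k(\tau)).$$
3. Set $p(t+1)=(1-\epsilon)\,\hat p(\hat a(t))+\epsilon\frac rn\mathbf 1$.

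Step 2 uses only the feedback, because $L(s)$ is determined by $Q(s)$.

### A. Analysis of the Algorithm

**Theorem 2.** For all $n,m,r,Q$, every behavior of the opponents, and every $T\ge1$, Algorithm 1 satisfies

$$R^{\rm worst}(T)\ge(1-\epsilon)\Big(1-\frac1T\Big)\frac{f^*(E)}{\Lambda(\gamma)+5\sqrt\beta}-4\gamma\sigma\sqrt{\frac{n}{\epsilon T}}.$$

In particular, $P(m,Q)\le\Lambda(\gamma)+5\sqrt\beta$.

*Proof.* Define

$$h_k(\tau)=\frac{L(1+X_k(\tau))}{1+X_k(\tau)},\qquad \xi_k(t)=\Big(\frac1t\sum_{\tau=1}^th_k(\tau)\Big)^{-1},\qquad a_k(t)=\frac{E_k}{\xi_k(t)}.$$

We have $1\le\xi_k(t)\le\gamma$. By Jensen's inequality and (1),

$$\xi_k(t)-1\le\frac1t\sum_{\tau=1}^t\Big(\frac1{h_k(\tau)}-1\Big)\le\frac\beta t\sum_{\tau=1}^tX_k(\tau).$$

Thus $\xi(t)\in\mathcal D$ on every sample path.

Condition on the past and on $X(\tau)$. The $\tau$-th summand in Step 2 then has mean $E_kh_k(\tau)$. Its second moment is at most $n\,\mathbb E\{W_k(\tau)^2\}/(\epsilon r)$, since $p_k(\tau)\ge\epsilon r/n$. Martingale differences are orthogonal, so

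$$\mathbb E\|\hat a(t)-a(t)\|^2\le\frac{n\sigma^2}{\epsilon rt}. \tag{9}$$

Let $E'=\hat a(t)\circ\xi(t)$. Since $E=a(t)\circ\xi(t)$, we have $\|E'-E\|\le\gamma\|\hat a(t)-a(t)\|$. Every $p\in\Delta_{n,r}$ has $\|p\|\le\sqrt r$, so both $f_E^{\rm worst}(p)$ and $f^*(E)$ are $\sqrt r$-Lipschitz in $E$. Applying (5) to $E'$ gives

$$f_E^{\rm worst}\big(\hat p(\hat a(t))\big)\ge\frac{f^*(E)}{\rho}-2\gamma\sqrt r\,\|\hat a(t)-a(t)\|.$$

Since $p(t+1)\ge(1-\epsilon)\hat p(\hat a(t))$ entrywise, (9) yields

$$\mathbb E\{f_E^{\rm worst}(p(t+1))\}\ge(1-\epsilon)\frac{f^*(E)}{\rho}-2\gamma\sigma\sqrt{\frac n{\epsilon t}}.$$

Sum over $t\le T-1$, use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, and note that the first slot contributes a nonnegative amount. This proves the first statement. For the second, let $T\to\infty$ and then $\epsilon\to0$. ∎

## IV. Special Sensors

### A. No Counts and the Collision Bit

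A constant sensor has $\gamma=m$, and the collision bit has $\gamma=m/2$. By (3), their prices lie in

$$\Big[\frac{\sqrt m}{4},\ \frac{\sqrt m}{4}+6\Big]\qquad\text{and}\qquad\Big[\frac{\sqrt{m/2}}{4},\ \frac{\sqrt{m/2}}{4}+6\Big],$$

respectively. The next theorem shows that the first lower bound does not need large $r$. It also shows the cost of protecting the reward actually collected,

$$R=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{f_E(p(t),X(t))\}.$$

**Theorem 3.** Let $Q$ be constant and $r=1$.

(a) If $n=\lfloor\sqrt m\rfloor+1$, then $P(n,m,1,Q)>\sqrt m/4$.

(b) Let $n=2$. Suppose a policy achieves $R\ge f^*(E)$ for all rewards in $[0,1]$ and all opponents. Then, for every $\eta>0$, there is an instance with $f^*(E)>0$ on which it has $R^{\rm worst}\le(1+\eta)f^*(E)/m$.

*Proof.* (a) In instance $i$, resource $i$ has reward $m$, the others have reward 1, and all opponents pick $i$. Every observed share equals 1, and $f^*(E)\ge1$.

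Apply Lemma 1 with $z_i=d/2$, and $z_k=d/(2(n-1))$ for $k\ne i$. Then $\phi(z_i)\le2/m$ and $\phi(z_k)\le2(n-1)/m$. For each $k$, the average of $E_k\phi(z_k)$ over the instances is at most

$$\frac1n\Big(2+\frac{2(n-1)^2}{m}\Big)\le\frac4n.$$

As in Theorem 1, some instance has $R^{\rm worst}\le4/n<4/\sqrt m$.

(b) We describe the rewards before scaling them into $[0,1]$ by a common factor. In the first instance, $W=(m(1+\eta),1)$ and all opponents pick resource 1. The shares are $(1+\eta,1)$, and $f^*(E)\ge1+\eta$. The hypothesis forces the time average of $\mathbb E\{p_2(t)\}$ to tend to zero.

In the second instance, $W=(1+\eta,m)$ and all opponents pick resource 2. The shares are unchanged, so the policy behaves identically. Here $f^*(E)\ge1$, whereas $f_E^{\rm worst}(p)\le(1+\eta)/m+mp_2$. ∎

### B. Sensors with $q$ Symbols

Let $P_q(m)$ be the smallest price of a sensor with at most $q$ symbols.

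**Theorem 4.**

(a) As $m\to\infty$, we have $P_q(m)/\Lambda(m^{1/q})\to1$, uniformly over $q\ge1$.

(b) Fix $\alpha\in(0,1)$. As $m\to\infty$, the least $q$ with $P_q(m)\le1/\alpha$ is

$$(1+o(1))\frac{\ln m}{2\ln g_\alpha},\qquad\text{where }g_\alpha=\begin{cases}\dfrac1{2\alpha-1}&\text{if }\alpha\ge3/4,\\[2ex]\dfrac{2\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}&\text{if }\alpha\le3/4.\end{cases}$$

*Proof.* (a) Put $\gamma_0=m^{1/q}$ and $q_0=(\ln m)^{2/3}$. By the monotonicity properties following (2), changing $\gamma$ by a factor $1+o(1)$ changes $\Lambda(\gamma)$ by a factor $1+o(1)$.

We begin with a constraint on every sensor. Let $1=l_1<\dots<l_k$ be the values taken by $L$, where $k\le q$, and put $l_{k+1}=m+1$. The load $l_{i+1}-1$ has $L$-value at most $l_i$, so $l_{i+1}-1\le\gamma l_i$. Induction gives

$$m\le\gamma+\gamma^2+\dots+\gamma^q\le\min\{(\gamma+1)^q,\ q\gamma^q\}. \tag{10}$$

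**Case 1:** $q\le q_0$. Then $\gamma_0\ge\exp((\ln m)^{1/3})\to\infty$. By (10), every sensor has $\gamma\ge\gamma_0-1$, and Theorem 1 gives the lower bound.

For the upper bound, divide $[1,m]$ into $q$ intervals whose endpoints have ratio $\gamma_0$, and report the interval containing the load. Theorem 2 bounds the price by $\Lambda(\gamma_0)+5=(1+o(1))\Lambda(\gamma_0)$.

**Case 2:** $q>q_0$. Then $q\to\infty$. By (10), every sensor has $\gamma\ge q^{-1/q}\gamma_0=(1-o(1))\gamma_0$, which again gives the lower bound.

For the upper bound, let $l=\lfloor q^{1/4}\rfloor$. Report loads up to $l$ exactly. Report larger loads by a division of $[1,m]$ into $q-l$ intervals of equal ratio. Then $\beta\le1/l\to0$. Since $\ln m<q^{3/2}$, for large $m$ we also have

$$\ln\frac{\gamma}{\gamma_0}\le\frac{l\ln m}{q(q-l)}\le2q^{-1/4}\to0.$$

Theorem 2 now gives the upper bound. In both cases, the errors are bounded by functions of $m$ alone that tend to zero.

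(b) Solving (2) gives $\Lambda(g_\alpha^2)=1/\alpha$. The claim follows from (a), since $\Lambda$ is continuous and strictly increasing. ∎

In particular, $\log_2\log m+O(1)$ bits are necessary and sufficient, where the constant depends on $\alpha$. For example, keeping three quarters of the maximin value takes $(\frac12+o(1))\log_2m$ symbols.

### C. One Random Bit

Suppose that the sensor is replaced by a bit $B$ that equals 1 with probability $S_k(t)/m$, drawn afresh for each observation. Such bits are used in probabilistic packet marking [13].

Use $mB$ in place of $L(S_k(t))$ in Algorithm 1, and let $\hat p(a)$ be a maximin strategy for $a$. The estimator is now unbiased for $E$, and the bound (9) grows by a factor of at most $m$. The proof of Theorem 2, with $\xi=\mathbf 1$ and $\rho=1$, gives $R^{\rm worst}\ge(1-\epsilon)f^*(E)$. Thus one random bit has price 1, while the best deterministic bit has price $(\frac14+o(1))m^{1/4}$.

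## V. Conclusions

We determined the price of every fixed deterministic congestion sensor to within an additive constant, and the optimal price with $q$ symbols to within a factor $1+o(1)$. The guarantee of [1] requires exact loads from such a sensor. Without counts, the best fraction of the maximin value that can be assured over all instances is $(4+o(1))/\sqrt m$, and any fixed fraction below one needs only $\Theta(\log m)$ symbols. We have not determined the exact price for prescribed $n$ and $r$, or whether a strategy satisfying (5) can be computed in polynomial time.

## Appendix A: Proof of Lemma 3

For $j\in[0,1]$ and $u\in[1,g]$, define

$$c_0=\kappa+(1-\theta)j,\qquad c_1=c_0+\theta,$$

$$\Phi_j(u)=\sqrt{c_1}\,ju+\sqrt{c_0}\,(1-j),\qquad\psi(u)=(1+g)u-g.$$

Note that $jc_1+(1-j)c_0=j+\kappa$. Appendix B proves that

$$\Phi_j(u)^2\ge j\psi(u). \tag{11}$$

Let $J=I\cup\{Y>m\}$, and let $j$ be its probability. If $j=0$, there is nothing to prove. Otherwise, put $u=\mathbb E\{\sqrt{Y/\alpha}\mid J\}\in[1,g]$. Since $y^2\le\psi(y)$ on $[1,g]$, we have

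$$\mathbb E\{\mathbb 1_JY\}\le\alpha j\psi(u).$$

**Claim.** For both $\lambda=\theta$ and $\lambda=\kappa/j$,

$$\mathbb E\{\mathbb 1_JY\}\le(j+\kappa)\bar S+\lambda\,\mathbb E\{\mathbb 1_J(S-\bar S)\}. \tag{12}$$

*Proof of the claim.* Let $c=c_1\mathbb 1_J+c_0\mathbb 1_{J^c}$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\{\mathbb 1_JY\}\le\alpha\Phi_j(u)^2\le\big(\mathbb E\sqrt{cY}\big)^2\le\mathbb E\{Y/S\}\,\mathbb E\{cS\}\le\mathbb E\{cS\}.$$

This is (12) for $\lambda=\theta$. If $j=1$, then (12) does not depend on $\lambda$, so assume $j<1$.

Let $h_1=\mathbb E\{S\mid J\}$ and $h_0=\mathbb E\{S\mid J^c\}$, and put

$$H=\Big(\frac j{h_1}+\frac{1-j}{h_0}\Big)^{-1},\qquad i=\frac{jH}{h_1}\in(0,1).$$

The harmonic mean $H$ is at most $\bar S$. Applying Cauchy–Schwarz separately on $J$ and $J^c$ gives

$$1\ge\mathbb E\{Y/S\}\ge\alpha\Big(\frac{ju^2}{h_1}+\frac{1-j}{h_0}\Big)=\frac\alpha H(iu^2+1-i).$$

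Now use (11) with $i$ in place of $j$, followed by Cauchy–Schwarz:

$$\alpha i\psi(u)\le\alpha\Phi_i(u)^2\le\alpha(iu^2+1-i)(i+\kappa)\le H(i+\kappa).$$

Multiplying by $j/i=h_1/H$ yields

$$\mathbb E\{\mathbb 1_JY\}\le jH+\kappa h_1\le j\bar S+\kappa h_1.$$

This is (12) for $\lambda=\kappa/j$, and the claim is proved.

The left side of Lemma 3 equals $\mathbb E\{\mathbb 1_JY\}-m(j-\pi)$. If $0\le\lambda\le1$, then $\lambda S+(1-\lambda)\bar S\le m$. Using this on $J\setminus I$ in (12), we bound that left side by

$$(\pi+\kappa)\bar S+\lambda\,\mathbb E\{\mathbb 1_I(S-\bar S)\}.$$

If $\omega=\theta$ or $\mathbb E\{\mathbb 1_I(S-\bar S)\}\le0$, take $\lambda=\theta$, which is at least $\omega$. Otherwise $\omega=\kappa/\pi<\theta$ and the expectation is positive. Then take $\lambda=\kappa/j\le\omega\le1$. In either case, the lemma follows. ∎

## Appendix B: Proof of Inequality (11)

Write $\Phi=\Phi_j$ and $D(u)=\Phi(u)^2-j\psi(u)$.

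**Case 1:** $g\ge2$. Here $\theta=1$, so

$$\sqrt{c_0}=\frac g{2\sqrt{g+1}},\qquad\sqrt{c_1}=\frac{g+2}{2\sqrt{g+1}}.$$

With $\tau=g/\sqrt{g+1}$, we obtain

$$D(u)\ge2\tau\Phi(u)-\tau^2-j\psi(u)=\frac{j(g-u)}{g+1}\ge0.$$

**Case 2:** $1<g<2$. Here $\theta=g-1$ and $\kappa=\theta/(g+1)\le1/3$. Write $j=v^2/(g+1)$, where $0\le v\le\sqrt3$. We bound $D$ at the two endpoints, and then bound its curvature.

Put $\eta=(1-\theta)(v-1)$. We have

$$(g+1)c_0=\theta+(1-\theta)v^2,\qquad(g+1)c_1=(g^2-1+\theta)+(1-\theta)v^2.$$

Cauchy–Schwarz gives $\sqrt{(g+1)c_0}\ge1+\eta$ and $g\sqrt{(g+1)c_1}\ge g^2+\eta$. Hence

$$\sqrt{g+1}\,\Phi(g)\ge1+\eta+j(g^2-1)=gv+\theta(v-1)^2.$$

Since $j\psi(g)=g^2v^2/(g+1)$, it follows that

$$D(g)\ge2\kappa v(v-1)^2. \tag{13}$$

Next, $c_0\ge\kappa$ implies

$$\sqrt{c_1}-\sqrt{c_0}\le\sqrt{\kappa+\theta}-\sqrt\kappa=\sqrt\kappa\,(\sqrt{g+2}-1)\le\sqrt\kappa.$$

Therefore

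$$D(1)=\kappa-j(1-j)(\sqrt{c_1}-\sqrt{c_0})^2\ge\tfrac34\kappa\ge\tfrac49\kappa. \tag{14}$$

Let $C=\theta j\sqrt{c_1}=\kappa v^2\sqrt{c_1}$. Then

$$C\le_{(a)}\tfrac23\sqrt\kappa\,v^2\le_{(b)}\sqrt\kappa\Big(\tfrac23+\sqrt{2v}\,|v-1|\Big)\le_{(c)}\sqrt{D(1)}+\sqrt{D(g)}.$$

Step (a) uses $\kappa c_1\le\kappa(1+\kappa)\le4/9$. Step (b) is immediate for $v\le1$. For $1\le v\le2$, it follows from $\frac23(v+1)\le\sqrt{2v}$, which is equivalent to $(2v-1)(v-2)\le0$. Step (c) uses (13) and (14).

Finally, write $u=1+\theta y$ with $y\in[0,1]$. As a function of $y$, $D$ is a quadratic with leading coefficient $C^2$. Thus

$$D(u)=(1-y)D(1)+yD(g)-y(1-y)C^2\ge\Big((1-y)\sqrt{D(1)}-y\sqrt{D(g)}\Big)^2\ge0.\qquad∎$$
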